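# How many kernels make the generalized jackknife automatic near boundaries?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized jackknife of cut-and-normalized kernel estimators removes boundary bias, but its coefficients must be computed from the boundary and the design. We determine how many kernels are needed when both kernels and coefficients are fixed in advance. For Hölder smoothness $\beta>1$ in $d$ dimensions, let $D$ be the number of nonconstant monomials of degree less than $\beta$. Up to powers of $\log\log n$, exactly $(\log n)^D$ kernels are needed to attain the minimax rate at every point of an unknown domain. The risk is the worst case over domains that are regular at the scale of the bandwidth, and over nonstochastic designs, with ties allowed, whose local density is bounded above and below. The lower bound permits arbitrary nonnegative kernels and real coefficients. In that generality it uses a domain with a small component. For kernels confined to the usual window it holds at the centre of a cube.

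*AMS classification:* Primary 62G08; secondary 62G20

*Keywords:* Boundary; Convergence rate; Generalized jackknife; Nadaraya–Watson estimator

## 1. Introduction

Suppose that we observe

$$y_i=m(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent with mean zero and variance $\sigma^2>0$, and the nonstochastic design points lie in an unknown set $\Omega\subset\mathbb R^d$. Fix $\beta>1$ and put $\ell=\lceil\beta\rceil-1$. We assume that $m$ belongs to the class $\Sigma$ of functions on $\mathbb R^d$ whose derivatives of order at most $\ell$ are bounded by 1, those of order $\ell$ being Hölder with exponent $\beta-\ell$ and constant 1. Throughout,

$$h=n^{-1/(2\beta+d)},\qquad D=\binom{\ell+d}{d}-1 .$$

For regular designs the minimax mean square error at a point is of order $h^{2\beta}$ (Stone, 1980).

For any function $K:\mathbb R^d\to[0,\infty)$, let

$$\hat m_K(t)=\frac{\sum_iK\{(t_i-t)/h\}\,y_i}{\sum_iK\{(t_i-t)/h\}},\tag{1.1}$$

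with $0/0=0$. This is the Nadaraya–Watson estimator, the finite sample form of a cut-and-normalized kernel. Its bias is in general of order $h$ near a boundary, and wherever the design is uneven.

Cha and Schucany (1998) cancelled this bias, for equally spaced points on an interval, by a generalized jackknife of two such kernels. Their coefficients depend on the distance to the endpoint, and for unequal spacing they would also depend on the design. They closed by noting that local polynomial fitting, which adapts automatically, might make such constructions less relevant.

Our goal is to find out whether the jackknife itself can be made automatic, and at what cost. Call

$$\hat m(t)=\sum_{j=1}^Hc_j\,\hat m_{K_j}(t)\tag{1.2}$$

a *fixed jackknife of size $H$* if the real numbers $c_j$ and the kernels $K_j\ge0$ are chosen without knowledge of $t$, $\Omega$, the design or the responses. They may depend on $n$. Since the kernels are arbitrary, (1.2) includes combinations of different bandwidths.

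Over the domains and designs specified in Section 2, the smallest size that attains the minimax rate is

$$H=(\log n)^{D+o(1)} .$$

The exponent is 1 for a twice differentiable curve, $d$ for a twice differentiable function of $d$ variables, and $p-1$ for a curve with $p$ derivatives.

Section 2 states the two theorems. Section 3 reviews earlier methods and derives the identity on which the construction rests. Section 4 completes the construction, Section 5 proves the lower bound, and Section 6 contains concluding remarks. Two technical lemmas are proved in the Appendix.

## 2. Mean square error of fixed jackknives

All cubes are closed and have edges parallel to the axes, $|Q|$ denotes volume, and $W=[-1,1]^d$. Fix $0<\kappa\le1/2$, $A\ge5$ and $1/(2\beta+d)<\gamma<1/d$. A closed set $\Omega$ and a design $t_1,\dots,t_n\in\Omega$ are *admissible* if the following conditions hold.

**(A1)** For $x\in\partial\Omega$ and $0<r\le h$, the cube $x+[-r,r]^d$ contains a cube of side $\kappa r$ inside $\Omega$ and another one disjoint from $\Omega$.

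**(A2)** Every cube $Q$ of side at least $n^{-\gamma}$ contains at most $An|Q|$ design points, and at least $n|Q|/A$ of them if $Q\subset\Omega$.

Every compact Lipschitz domain satisfies (A1) for some $\kappa$ and large $n$. A random sample from any density between $2/A$ and $A/2$ on such a domain satisfies (A2) with probability tending to one. No smoothness of the design is assumed.

Let $\operatorname{mse}^*(\hat m)$ be the supremum of $E\{\hat m(t)-m(t)\}^2$ over admissible domains and designs, $t\in\Omega$ and $m\in\Sigma$. The letters $c$ and $C$ denote positive constants that depend only on $d,\beta,\sigma,\kappa,A,\gamma$ and may change from line to line.

**Theorem 1.** *For all large $n$ there is a fixed jackknife, with kernels vanishing outside $W$, such that*

$$H\le(\log n)^D(\log\log n)^C\qquad\text{and}\qquad\operatorname{mse}^*(\hat m)\le Cn^{-2\beta/(2\beta+d)} .$$

**Theorem 2.** *For all large $n$ and all $\Lambda\ge2$, every fixed jackknife with $\operatorname{mse}^*(\hat m)\le\Lambda^2n^{-2\beta/(2\beta+d)}$ satisfies*

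$$H^{1/D}\log(H\Lambda)\ge c\log n .\tag{2.1}$$

*If the kernels vanish outside $W$, it is enough to assume the risk bound for $\Omega=[-\frac12,\frac12]^d$ and $t=0$.*

Thus order $(\log n/\log\log n)^D$ kernels are needed even to come within a power of $\log n$ of the minimax rate. A bounded number of kernels loses a power of $n$.

For the proofs, put $z_i=(t_i-t)/h$ and $\mu=(nh^d)^{-1}\sum_i\delta_{z_i}$, and write $\mu(v)=\int v\,d\mu$. Then (1.1) corresponds to the linear statistic

$$N_K(y)=\mu(Ky)/\mu(K).$$

For a linear statistic $J(y)=\mu(wy)$, let $\|J\|$ be the maximum of the weight $|w|$ on the support of $\mu$. Let $\Delta(J)$ be the largest value of $|J(P)-P(0)|$ over monomials $P$ of degree at most $\ell$. If $w$ vanishes outside $W$, Taylor's theorem and the identity $(nh^d)^{-1}=h^{2\beta}$ give

$$\operatorname{mse}\le C\{\|J\|^2h^{2\beta}+\Delta(J)^2\}.\tag{2.2}$$

## 3. Boundary estimators with fixed coefficients

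Gasser and Müller (1979) introduced the cut-and-normalize method. Rice (1984) jackknifed it over two bandwidths, Cha and Schucany (1998) over two kernels, and Jones (1993) surveyed such combinations for densities. In each case the coefficients depend on the distance to the endpoint. Berry and Sauer (2017) treat an unknown boundary in density estimation by first estimating its distance and direction. Constant coefficients have been used at interior points under smooth designs, for example by Bierens (1987).

Local polynomial fitting adapts to both the boundary and the design by solving a linear system at each point (Fan, 1992; Hastie and Loader, 1993; Ruppert and Wand, 1994). Hall and Presnell (1999) instead tilt the weights in (1.1), by an amount computed from the design.

The estimator (1.1) is also a softmax attention head, so that a layer of heads is a combination of Nadaraya–Watson estimators; see Fokoué (2026). Ching et al. (2026) attain the minimax rate with transformers of depth of order $\log n$ that approximate the local polynomial fit. Theorems 1 and 2 count the heads needed by a single layer whose scores are arbitrary functions of $t_i-t$, whose values are the responses, and whose output is linear. We know of no published result that determines this number.

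The obstacle to fixed coefficients is the denominator of the generalized jackknife, a determinant that depends on the design. We shall see that this determinant is the Jacobian of an exponential tilting of the kernels, so that it cancels when the jackknife is averaged over tilts. Averaging over a group against a Jacobian is a familiar device from Faddeev and Popov (1967).

### 3.1. Cut, tilt and normalize

Until Section 4.2 we work on a fixed cube $U\subset W$. Let $\rho=n^{-\gamma}/h$, a negative power of $n$. A finitely supported positive measure $\mu$ is *$A$-regular* if $|Q|/A\le\mu(Q)\le A|Q|$ for all cubes $Q\subset U$ of side at least $\rho$. All bounds below are uniform over such measures.

Choose interior points $a_0,\dots,a_D$ of $U$ at which interpolation by polynomials of degree at most $\ell$ is unique. The polynomials of degree at most $\ell$ that vanish at 0 then have a basis $P=(P_1,\dots,P_D)$ with

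$$P_l(a_i)-P_l(a_{i-1})=1\{i=l\},\qquad 1\le i,l\le D .$$

Let $B_i$ be the cube with centre $a_i$ and side $\delta$, where $\rho\le\delta\le\delta_0$. The constant $\delta_0$ is small and depends only on $U$ and the $a_i$. In particular the $B_i$ are disjoint and lie in $U$.

Given a function $y$, we evaluate functionals of $\mu$ at the tilted measure

$$\exp(\theta_0y+\theta\cdot P)\,\mu,\qquad\theta=(\theta_1,\dots,\theta_D).$$

We write $\partial_l=\partial/\partial\theta_l$ and $|\theta|=\max_l|\theta_l|$, and always set $\theta_0=0$ after differentiating. The norm $\|\cdot\|$ still refers to weights with respect to the untilted $\mu$. The basic relation is

$$\partial_0\log\mu(K)=N_{Ke^{\theta\cdot P}}(y).\tag{3.1}$$

Put $M_i=\mu(B_i)$, $S_k=M_0+\dots+M_k$ and $p_i=M_i/S_D$. Then $\bar y_i=\partial_0\log M_i$ and $\bar P_{il}=\partial_l\log M_i$ are the tilted averages of $y$ and $P_l$ over $B_i$.

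The map $\theta\mapsto(\log(M_i/M_{i-1}))_{i=1}^D$ has derivative $(\bar P_{il}-\bar P_{i-1,l})$. For small $\delta_0$ this is within $1/8$ of the identity in operator norm. Hence the map is a diffeomorphism of $\mathbb R^D$ with Jacobian between positive constants. Moreover,

$$|\log(M_i/M_{i-1})-\theta_i|\le C+|\theta|/8,\qquad\|\bar y_i\|\le C\delta^{-d}\exp\{\delta|\theta|/(8\delta_0)\}.\tag{3.2}$$

### 3.2. Generalized jackknife

The generalized jackknife (Gray and Schucany, 1972) of the estimators $\bar y_0,\dots,\bar y_D$ is

$$G_\theta(y)=\frac{\det(\bar y_i,\bar P_{i1},\dots,\bar P_{iD})_{i=0}^D}{\det(1,\bar P_{i1},\dots,\bar P_{iD})_{i=0}^D}.\tag{3.3}$$

It satisfies $G_\theta(1)=1$ and $G_\theta(P_l)=0$, and its denominator is the Jacobian just found.

Let $r\ge1$ be an integer, and put $\Gamma_k=\Gamma((k+1)r)/\Gamma(r)^{k+1}\le C^r$. Define differential forms in $(\theta_0,\theta)$ by

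$$\omega_k=\Gamma_k\prod_{i=0}^k\Big(\frac{M_i}{S_k}\Big)^r\,\bigwedge_{i=0}^kd\log M_i,\qquad \pi=\Gamma_D\prod_{i=0}^Dp_i^r\,\bigwedge_{i=1}^Dd\log\frac{M_i}{M_{i-1}} .$$

They are pullbacks of forms of top degree, and so are closed. Also $\omega_D=d\log S_D\wedge\pi$.

The function $g=\pi(\partial_1,\dots,\partial_D)$ is the density of $\theta$ when $(p_0,\dots,p_D)$ has the Dirichlet$(r,\dots,r)$ distribution. By (3.2),

$$\int g\,d\theta=1,\qquad0<g\le C^re^{-7r|\theta|/8}.\tag{3.4}$$

For $T\ge2$ let $F_k=[-T,T]^k\times\{-T\}^{D-k}$. Integrals over $F_k$ are with respect to $d\theta_1\cdots d\theta_k$. The averaged jackknife is

$$I=\int_{F_D}g\,G_\theta=\int_{F_D}\omega_D(\partial_0,\dots,\partial_D).$$

Call a functional *elementary with denominator $S_k$* if it is a polynomial of degree at most $Cr$, with coefficients at most $e^{CrT}$ in modulus, in at most $C$ ratios $\mu(v)/S_k$. Here each $v$ vanishes outside $U$, satisfies $|v|\le e^{CT}$, and either is nonnegative or vanishes outside $B_0\cup\dots\cup B_k$. Neither the polynomial nor the functions $v$ depend on $\mu$. For example, $g$ is elementary with denominator $S_D$, because

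$$\frac{M_i}{S_k}\,\partial_l\log M_i=\frac{\mu(1_{B_i}P_l)}{S_k}.\tag{3.5}$$

**Lemma 1.** *There are elementary functionals $\phi_k$ with denominators $S_k$ such that, with $K_0=1_{B_0}\exp(-T\sum_lP_l)$,*

$$\Big\|I-N_{K_0}-\sum_{k=1}^D\int_{F_k}\partial_0\phi_k\Big\|\le C^r\delta^{-d}e^{-T/2}.$$

*Proof.* Put $I_k=\int_{F_k}\omega_k(\partial_0,\dots,\partial_k)$, so that $I_0=N_{K_0}$ and $I_D=I$. Fix $k\ge1$, let $x=M_k/S_k$, and define

$$\tau(x)=\frac{\Gamma_k}{\Gamma_{k-1}}\int_x^1u^{r-1}(1-u)^{kr-1}du=(1-x)^{kr}\tilde\tau(x),\qquad\tilde\tau(x)=\sum_{i<r}\binom{kr-1+i}{i}x^i .$$

Consider the $k$-form

$$\alpha=\tau(x)\,\omega_{k-1}=\Gamma_{k-1}\tilde\tau(x)\prod_{i<k}\Big(\frac{M_i}{S_k}\Big)^r\,\bigwedge_{i<k}d\log M_i .$$

We have $dx=x(1-x)\,d\log(M_k/S_{k-1})$ and $dS_{k-1}\wedge\omega_{k-1}=0$. It follows that $d\alpha=(-1)^{k+1}\omega_k$. By (3.5), the functional $\phi_k=(-1)^{k+1}\alpha(\partial_1,\dots,\partial_k)$ is elementary.

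Now integrate over $F_k$ the formula

$$d\alpha(\partial_0,\dots,\partial_k)=\sum_{l=0}^k(-1)^l\,\partial_l\{\alpha(\partial_0,\dots,\widehat{\partial_l},\dots,\partial_k)\}.\tag{3.6}$$

The term $l=0$ contributes $\int_{F_k}\partial_0\phi_k$ to $I_k$. The other terms give integrals over the faces of $F_k$.

The face $\theta_k=-T$ contributes $\int_{F_{k-1}}\tau(x)\,\omega_{k-1}(\partial_0,\dots,\partial_{k-1})$. On this face $0\le1-\tau(x)\le C^rx\le C^re^{-7T/8}$, by (3.2). On every other face, (3.2) shows that some factor $M_i/S_k$ with $i<k$ is at most $Ce^{-7T/8}$.

These integrands are linear in the $\bar y_i$, whose norms are at most $C\delta^{-d}e^{T/8}$, and each face has area $(2T)^{k-1}$. Therefore

$$\Big\|I_k-I_{k-1}-\int_{F_k}\partial_0\phi_k\Big\|\le C^r\delta^{-d}e^{-T/2}.$$

Summing over $k$ proves the lemma. ∎

For illustration, take $d=1$, $\beta=2$ and $r=1$. Up to the error in Lemma 1,

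$$I\approx N_{K_0}+\int_{-T}^T\frac{\partial}{\partial\lambda}N_{K(\theta,\lambda)}\Big|_{\lambda=0}\,d\theta,\qquad K(\theta,\lambda)=e^{\theta P}\{(1+\lambda P)1_{B_0}+1_{B_1}\}.$$

No coefficient on the right depends on the design. It remains to replace such integrals and derivatives by finite sums.

**Lemma 2.** *Let $\phi$ be elementary with denominator $S_k$, $k\ge1$, and let $\delta$ be $\delta_0$ or $\delta_0/T$. There is a fixed jackknife with $\sum c_j=0$ that is within $e^{-T}$ in norm of $\int_{F_k}\partial_0\phi$ for every $A$-regular $\mu$. Its kernels are bounded and vanish outside $U$. Its size is at most*

$$Cr^CT^{2D}\quad\text{if }\delta=\delta_0,\qquad\qquad Cr^C(T\log T)^D\quad\text{if }\delta=\delta_0/T .$$

*If $r=1$, $\delta=\delta_0$ and $\phi=\phi_k$, then also $\sum|c_j|\le e^{CT}$, and each kernel is within a factor 2 of $e^{\theta\cdot P}1_{B_0\cup\dots\cup B_k}$ for some $|\theta|\le T$.*

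The proof is in the Appendix.

Apply both lemmas with $r=1$, $\delta=\delta_0$ and $T=T_0$, where $2\le T_0\le1/\rho$. By (3.2)–(3.4), $\|I\|\le C$ and $\Delta(I)\le Ce^{-T_0/2}$. We obtain a *pilot* jackknife $J_0=\sum c_jN_{K_j}$ of size at most $CT_0^{2D}$ with

$$\sum c_j=1,\qquad\sum|c_j|\le e^{CT_0},\qquad\|J_0\|\le C,\qquad\Delta(J_0)\le Ce^{-T_0/2}.\tag{3.7}$$

Rescale its kernels so that $\int K_j\,dz=1$. Each $K_j$ varies by a bounded factor on subcubes of the $B_i$ with side between $\rho$ and $2\rho$. Hence

$$K_j\le e^{CT_0},\qquad c\le\mu(K_j)\le C.\tag{3.8}$$

## 4. A fixed jackknife matching the local polynomial rate

### 4.1. Reducing the number of kernels

Write $L=\log n$. The pilot with $T_0=4L$ has the right rate, but its size is of order $L^{2D}$. Cubes of side $\delta_0/T$ give the exponent $D$, but they inflate the variance. We combine the small cubes with a short pilot to obtain both properties.

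**Proposition.** *For large $n$ there is a fixed jackknife $J_U$ of size at most $L^D(\log L)^C$, with $\sum c_j=1$ and bounded kernels vanishing outside $U$, such that $\|J_U\|\le C$ and $\Delta(J_U)\le1/n$ for every $A$-regular $\mu$.*

*Proof.* Use the notation of Section 3 with $T=4L$ and $\delta=\delta_0/T$. The integer $r$ will be chosen last. By (3.4) there is a constant $R_0\ge1$, independent of $r$, such that

$$g\le e^{-r|\theta|/2}\qquad\text{for }|\theta|\ge R_0 .$$

For $|\theta|\le R_0$ the tilted measure is $A'$-regular, with $A'=Ae^{CR_0}$. Take a pilot $\sum c_jN_{K_j}$ for the constant $A'$, with $T_0=C_1\log L$. By (3.8), a constant $b>0$ can be chosen so that

$$u_j=b\,\delta^d\mu(K_j)/S_D$$

lies in $[c,1]$ for $|\theta|\le R_0$. For all $\theta$ we then have $0<u_j\le e^{C|\theta|}$. With $s=\lceil C_2\log L\rceil$, define

$$q(u)=-\sum_{i=1}^s\frac{(1-u)^i}{i},\qquad\Psi=\sum_jc_jq(u_j),\qquad\Phi=\log S_D+\Psi .$$

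Since $uq'(u)=1-(1-u)^s$ and $\sum c_j=1$,

$$\partial_0\Phi=\sum_jc_j\,\partial_0\log\mu(K_j)-\sum_jc_j(1-u_j)^s\,\partial_0\log u_j .\tag{4.1}$$

The first sum is the pilot computed under the tilted measure. For $l\ge1$, $\partial_l\Phi$ is (4.1) evaluated at $y=P_l$.

Choose $C_1$ and then $C_2$ large. By (3.2), (3.7) and (3.8),

$$\|\partial_0\Phi\|\le C,\qquad|\partial_l\Phi|\le\delta^d\quad(l\ge1),\qquad\text{for }|\theta|\le R_0.\tag{4.2}$$

For $|\theta|\ge R_0$, each of $\|\partial_0\Phi\|$, $\delta^{-d}|\partial_l\Phi|$ and $\delta^{-d}|\Psi|$ is at most $L^Ce^{Cs|\theta|}\le\exp(C_3|\theta|\log L)$, for some $C_3\ge C_2$. Take $r=\lceil2C_3\log L\rceil+2$. Then

$$g\cdot\max\{\|\partial_0\Phi\|,\ \delta^{-d}|\partial_l\Phi|,\ \delta^{-d}|\Psi|\}\le e^{-|\theta|}\qquad\text{for }|\theta|\ge R_0.\tag{4.3}$$

Put $\pi_l=\pi(\partial_0,\dots,\widehat{\partial_l},\dots,\partial_D)$ for $l\ge1$, and define

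$$I^*=\int_{F_D}(d\Phi\wedge\pi)(\partial_0,\dots,\partial_D)=\int_{F_D}\Big\{g\,\partial_0\Phi+\sum_{l=1}^D(-1)^l\pi_l\,\partial_l\Phi\Big\}.$$

By (3.2), $\|\pi_l\|\le C\delta^{-d}g$ on $F_D$. Hence (4.2) and (4.3) give $\|I^*\|\le C$.

When $y=P_l$, the derivatives $\partial_0$ and $\partial_l$ act identically on every functional, so $I^*(P_l)=0$. When $y=1$, we have $\partial_0\Phi=1$ and $\pi_l=0$, so $I^*(1)=\int_{F_D}g$. Therefore $\Delta(I^*)\le n^{-2}$.

Finally, $d\Phi\wedge\pi=\omega_D+d(\Psi\pi)$. Integrate (3.6) with $\alpha=\Psi\pi$, and bound the face terms by (4.3). This gives

$$\Big\|I^*-I-\sum_j\int_{F_D}\partial_0\{c_jq(u_j)g\}\Big\|\le CT^{D-1}e^{-T}.$$

Each $c_jq(u_j)g$ is elementary with denominator $S_D$, and there are at most $CT_0^{2D}$ of them. Apply Lemma 1 to $I$, and Lemma 2 to all the elementary terms. Since $r$ and $T_0$ are $O(\log L)$, the result is a fixed jackknife $J_U$ of the stated size with $\sum c_j=1$ and $\|J_U-I^*\|\le L^Cn^{-2}$. ∎

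### 4.2. The unknown boundary

*Proof of Theorem 1.* Let $\Omega'=(\Omega-t)/h$. We first show that a cube $U\subset\Omega'$ can be recognized from the occupancy of a bounded number of cells.

Divide $W$ into equal cubes of fixed side $a\le\kappa/8$, and divide these into equal cells of fixed side at most $\kappa a/2$. For a cube $U$ of the first division, let $U^+$ be the concentric cube of side $3a$. Call $U$ *certified* if $U^+\subset W$ and every cell of $U^+$ contains some $z_i$.

Either $[-\frac12,\frac12]^d$ lies in $\Omega'$, or it contains a boundary point, to which (A1) applies with $r=h/2$. In both cases $\Omega'\cap W$ contains a cube of side $\kappa/2$, and hence some $U^+$. By (A2), that $U$ is certified when $n$ is large.

Conversely, a certified $U$ lies in $\Omega'$. Otherwise it would contain a boundary point, and (A1) with $r=ah$ would produce an empty cell in $U^+$. Thus $\mu$ is $A$-regular on every certified cube. By (2.2), the rule that uses $J_U$ for the first certified $U$ has mean square error at most $Ch^{2\beta}$.

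This rule can be imitated by a fixed jackknife. Let $Q$ be a cell, and let $J_1,J_2$ be fixed jackknives with bounded kernels and coefficient sum 1. Write $J^\lambda$ for $J$ with every kernel $K$ replaced by $K+\lambda1_Q$, and consider

$$J_1+J_2^\lambda-J_1^\lambda.\tag{4.4}$$

If $Q$ is empty, (4.4) equals $J_2$. If $Q$ is occupied, the observation weights of $N_{K+\lambda1_Q}$ differ in total from those of the average over $Q$ by at most $2n\sup K/\lambda$. Then $J_2^\lambda-J_1^\lambda\to0$ as $\lambda\to\infty$, uniformly over designs, and (4.4) tends to $J_1$.

The jackknife (4.4) again has bounded kernels and coefficient sum 1. Its size is at most three times the larger of the two original sizes. We may therefore apply (4.4) recursively, one cell at a time, assigning any $J_U$ to the occupancy patterns that certify no cube.

The number of cells is bounded, so the size grows by a bounded factor. If each $\lambda$ is large enough, the observation weights differ in total by at most $1/n$ from those of the rule above. This changes the root mean square error by at most $C/n$. ∎

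## 5. Comparison with all other fixed jackknives

We now prove Theorem 2. By (3.1), a fixed jackknife is the gradient of a sum of $H$ logarithms. Small bias makes this sum nearly invariant under $D$ independent tilts, and that forces its derivatives to span a large space. Bounding the number of summands by the dimension of a space of derivatives is an idea from algebraic complexity (Nisan and Wigderson, 1997).

We use the following inequality of Brudnyi and Ganzburg (1973). If $B\subset\mathbb R^N$ is a convex body, $E\subset B$ has positive measure, and $Q$ is a polynomial of degree $k$, then

$$\sup_B|Q|\le(4N|B|/|E|)^k\sup_E|Q|.\tag{5.1}$$

Put $V=H\Lambda\ge2$, and write $x\preceq x'$ if $x\le V^Cx'$. We may assume $V\le n^{c_0}$ for a small constant $c_0$, since otherwise (2.1) holds.

### 5.1. Replicated designs

Take $t=0$ and $\Omega=[-h,h]^d\cup[1,2]^d$. For the last assertion of the theorem take $\Omega=[-\frac12,\frac12]^d$ instead. Both sets satisfy (A1).

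Fix $\gamma'\in(\gamma,1/d)$, put $\eta=n^{-\gamma'}$, and let $\mathcal G=(\Omega\cap\eta\mathbb Z^d)/h$. Discard any kernel that vanishes on $\mathcal G$. Let $\nu$ be the uniform distribution on $\mathcal G\cap W$, and put

$$\langle K,f\rangle=\frac{1}{\#(\mathcal G\cap W)}\sum_{z\in\mathcal G}K(z)f(z).$$

For $f$ in the cube $\mathcal C=[\frac12,2]^{\mathcal G}$, define

$$\Phi(f)=\sum_jc_j\log\langle K_j,f\rangle,\qquad J_f(y)=\Phi'(f)[fy]=\sum_jc_j\frac{\langle K_j,fy\rangle}{\langle K_j,f\rangle}.$$

**Lemma 3.** *Let $R(f)$ be a constant plus $\sum_{j\le H}A_j(f)/\langle K_j,f\rangle$, where the $A_j$ are affine. For $1\le k\le D$, $f\in\mathcal C$ and $|g_1|,\dots,|g_k|\le1$,*

$$|R^{(k)}(f)[g_1,\dots,g_k]|\le CH^{3k}\sup_{\mathcal C}|R| .$$

The proof is in the Appendix. The bound does not involve the sizes of the coefficients.

Given $f\in\mathcal C$, move it a distance $C/(n\eta^d)$ into the interior of $\mathcal C$, and round $nf/\sum f$ to integers with sum $n$. Replicate the grid points that many times. For large $n$ this design is admissible, since $A\ge5$. Its multiplicities are proportional to some $f'\in\mathcal C$ with $|f-f'|\le C/(n\eta^d)$, and on this design the estimator is $J_{f'}$.

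Now $n\eta^d$ is a positive power of $n$. For small $c_0$, Lemma 3 with $k=1$ therefore shows that $\sup_{\mathcal C}|R|$ is at most twice the supremum of $|R|$ over the points $f'$.

On these designs the observation weights satisfy $\sigma^2\sum w_i^2\le\Lambda^2/(nh^d)$. The Cauchy–Schwarz inequality and the preceding remark give, for all $f\in\mathcal C$ and all $y$ vanishing outside $W$,

$$|J_f(y)|\preceq\|y\|_{L^2(\nu)}.\tag{5.2}$$

Next let $m$ be a small constant multiple of a monomial of degree at most $\ell$, times a fixed smooth cutoff that equals 1 near 0 and vanishes outside $[-\frac12,\frac12]^d$. The bias at this $m$ is at most $\Lambda h^\beta$. In this section $P=(P_1,\dots,P_D)$ denotes the nonconstant monomials of degree at most $\ell$, set to zero outside $W$. We obtain, for all $f\in\mathcal C$,

$$|J_f(1_W)-1|\preceq\epsilon,\qquad|J_f(P_l)|\preceq\epsilon,\tag{5.3}$$

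where $\epsilon=\max(h^{\beta-\ell},\eta/h)$ is a negative power of $n$.

### 5.2. The derivatives of order $D$

For $z=(z_1,\dots,z_D)\in(\mathcal G\cap W)^D$, put $\xi(z)=\sum_iP(z_i)$ and

$$X_\theta(z)=\sum_jc_j\langle K_j,e^{\theta\cdot P}\rangle^{-D}\prod_{i=1}^DK_j(z_i).\tag{5.4}$$

Here $|\theta|\le c_1$, with $c_1$ so small that $e^{\theta\cdot P}$ is interior to $\mathcal C$. Write $X[g_1,\dots,g_D]=\int X\prod_ig_i(z_i)\,d\nu^D$. For functions $g_i$ vanishing outside $W$,

$$\Phi^{(D)}(e^{\theta\cdot P})[g_1,\dots,g_D]=(-1)^{D-1}(D-1)!\,X_\theta[g_1,\dots,g_D].$$

When all $|g_i|\le1$, we claim that

$$|X_0[g_1,\dots,g_D]|\preceq\|g_1\|_{L^2(\nu)},\tag{5.5}$$

$$\Big|\int X_0\,d\nu^D-1\Big|\preceq\epsilon,\tag{5.6}$$

$$|(e^{\theta\cdot\xi}X_\theta-X_0)[g_1,\dots,g_D]|\preceq\epsilon.\tag{5.7}$$

For (5.5), apply Lemma 3 and (5.2) to $\Phi'(f)[g_1]=J_f(g_1/f)$. For (5.6), differentiate

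$$\frac{d}{ds}\Phi(1+s1_W)=\frac{J_{1+s1_W}(1_W)}{1+s}$$

a further $D-1$ times at $s=0$, and apply Lemma 3 and (5.3) to $J_f(1_W)-1$. For (5.7), differentiate

$$\Phi(e^{\theta\cdot P}f)-\Phi(f)=\int_0^1J_{e^{s\theta\cdot P}f}(\theta\cdot P)\,ds$$

$D$ times at $f=1$, and apply Lemma 3 and (5.3) to $J_f(\theta\cdot P)$.

By Auerbach's lemma and the Hahn–Banach theorem, every subspace $\mathcal E$ of $L^1(\nu)$ has a basis $(e_a)$ and functions $(g_a)$ with $\|e_a\|_1=1$, $|g_a|\le1$ and $\nu(e_ag_b)=1\{a=b\}$. Each $X\in\mathcal E^{\otimes D}$ then has the expansion

$$X=\sum X[g_{a_1},\dots,g_{a_D}]\;e_{a_1}\otimes\dots\otimes e_{a_D}.\tag{5.8}$$

First let $\mathcal E$ be spanned by the $K_j$ and the $K_je^{\theta\cdot P}$. The sum has at most $(2H)^D$ terms, so (5.7) gives

$$\|X_\theta-e^{-\theta\cdot\xi}X_0\|_{L^1(\nu^D)}\preceq\epsilon.\tag{5.9}$$

Next let $\mathcal E$ be spanned by the $K_j$, and put $\bar e=\sum_a|e_a|$, so that $\nu(\bar e)\le H$. By (5.5) and (5.8), $|X_0(z)|\preceq\prod_i\bar e(z_i)$.

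If we expand $X_0$ in the last $D-1$ variables only, (5.5) shows that the coefficients, as functions of $z_1$, have $L^2(\nu)$ norm $\preceq1$. By symmetry, for every set $B$ and every $i$,

$$\int_{z_i\in B}|X_0|\,d\nu^D\preceq\nu(B)^{1/2}.$$

Take $B=\{\bar e>V^C\}$ with $C$ large. The points with some $z_i\in B$ then contribute at most $1/8$ to $\int|X_0|\,d\nu^D$. So do the points where $|X_0|<1/8$. The integral is at least $1/2$ by (5.6), and $|X_0|\preceq1$ at the remaining points. Hence

$$\nu^D\{|X_0|\ge1/8\}\ge V^{-C}.\tag{5.10}$$

### 5.3. Counting dimensions

Let $r=\lfloor H^{1/D}\rfloor$. By (5.4), all the functions $X_\theta$ lie in one space of dimension at most $H<(r+1)^D$. There is therefore a relation

$$\sum_{k\in\{0,\dots,r\}^D}b_kX_{-c_1k/r}=0,\qquad\max_k|b_k|=1 .$$

Put $Q(x)=\sum_kb_kx^k$, and take exponentials of vectors coordinatewise. By (5.9),

$$\|Q(e^{c_1\xi/r})X_0\|_{L^1(\nu^D)}\preceq\epsilon .$$

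By (5.10), it follows that $|Q(e^{c_1\xi/r})|\preceq\epsilon$ on a set of $\nu^D$-measure at least $V^{-C}$.

Regard $\xi$ as a polynomial map on $[-2,2]^{dD}$. The function $Q(e^{c_1\xi/r})$ has Lipschitz constant at most $CH$ there, and the grid has mesh at most $\epsilon$. So the same bound holds on a union $E$ of grid cells with Lebesgue measure at least $V^{-C}$.

The image $\xi(E)\subset\mathbb R^D$ also has measure at least $V^{-C}$. To see this, note that the first partial derivatives of $P$, taken at all interior points of $W$, span $\mathbb R^D$, since otherwise a nonconstant polynomial would have zero gradient. Choosing one such derivative for each $z_i$ shows that some $D\times D$ minor of the derivative of $\xi$ is a nonzero polynomial.

By (5.1), this minor is at least $V^{-C}$ in modulus on half of $E$. By Fubini's theorem we can fix the other coordinates so that the slice of this half has measure at least $V^{-C}$. By Bézout's theorem, $\xi$ is at most $\ell^D$-to-one on the slice. The change of variables formula now gives the claim.

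Since $r^D\le H$, we conclude that $|Q|\preceq\epsilon$ on a subset of $[-C,C]^D$ of measure at least $V^{-C}$. By (5.1),

$$\sup_{[-1,1]^D}|Q|\le V^{Cr}\epsilon .$$

The coefficients of $Q$ are at most $C^r$ times this supremum, as is seen by expanding in Chebyshev polynomials. Therefore $1\le V^{Cr}\epsilon$, which gives (2.1). ∎

## 6. Conclusions

With fixed kernels and coefficients, the generalized jackknife can adapt to an unknown boundary and a rough design as well as local polynomial fitting does, as far as the rate is concerned. Under (A1) and (A2) the cost is one factor $\log n$ in size for each bias term removed, up to powers of $\log\log n$.

The two kinds of adaptation have very different costs. Section 4.2 shows that the unknown boundary costs only a constant factor. For equally spaced points on an unknown interval, the averages $\bar P_{il}$ at $\theta=0$ and $\delta=\delta_0$ are known to within $O(1/(nh))$. Then (3.3), with these values inserted, can replace the Proposition, and a bounded number of kernels suffices. The power of $\log n$ is the price of not knowing the design.

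The construction has large constants and coefficients, and is not offered as a numerical competitor to local polynomials. The power of $\log\log n$ is not determined. Theorem 1 applies conditionally to random designs, but Theorem 2 uses replicated points. We have not proved it for samples from a continuous distribution, or for kernels of unrestricted support on a fixed domain.

## Appendix

**(1) Proof of Lemma 2.** We first discretize the integral. The weight of $\partial_0\phi$ at any point is holomorphic in $\theta$, and bounded by $e^{CrT}$, on complex regions where $|\theta|\le CT$ and $|S_k|\ge e^{-CT}$.

Call a box *good* if these inequalities hold on the polydisc that has the same centre and radii equal to the side lengths. On a good box, the Taylor polynomial of degree less than $N$ in each variable has error at most $C2^{-N}e^{CrT}$. Interpolation at the tensor Chebyshev nodes multiplies this error by at most $(CN)^k$.

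Take $N=\lceil C'rT\rceil$ with $C'$ large. The integral over any fixed measurable part of a good box is then approximated, within $e^{-C''T}$ with $C''$ as large as we wish, by a combination of $N^k$ values of the integrand. The nodes and coefficients do not depend on $\mu$.

If $\delta=\delta_0$, divide $F_k$ into $CT^k$ cubes of small constant side. On their polydiscs $|\operatorname{Im}\theta\cdot P|\le1$ throughout $U$. Hence $\operatorname{Re}S_k\ge e^{-CT}$, and the cubes are good.

If $\delta=\delta_0/T$, divide $F_k$ according to the index $j\le k$ that maximizes $\theta\cdot P(a_j)$. On each part use the coordinates

$$x_i=\theta\cdot\{P(a_j)-P(a_i)\}\in[0,DT],\qquad 0\le i\le k,\ i\ne j.$$

These are a unimodular linear transform of $\theta_1,\dots,\theta_k$. Cover $[0,DT]$ by intervals of length $1/4$ up to a large constant $C_0$, and by intervals $[x,5x/4]$ after that. Their products give at most $C(\log T)^k$ boxes.

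On the associated polydiscs $|\theta|\le4DT$. For small $\delta_0$ it follows that, with the untilted masses $\mu(B_i)$,

$$S_ke^{-\theta\cdot P(a_j)}=\mu(B_j)(1+\zeta_j)+\sum_{i\ne j}\mu(B_i)(1+\zeta_i)e^{-x_i},\qquad|\zeta_i|\le1/10 .$$

For each $i\ne j$, either $|\operatorname{Im}x_i|\le1/4$ and the term has positive real part, or $\operatorname{Re}x_i\ge7C_0/8$. The masses $\mu(B_i)$ are comparable. For large $C_0$ the real part of the right side is therefore at least $\mu(B_j)/2$, and the boxes are good.

It remains to approximate $\partial_0\phi$ at one real node $\theta$. Let $B=B_0\cup\dots\cup B_k$, and let $v_1,v_2,\dots$ be the functions occurring in $\phi$. For a multi-index $\mathbf a\ne0$,

$$\partial_\lambda^{\mathbf a}\log\mu\Big(1_B+\sum_i\lambda_iv_i\Big)\Big|_{\lambda=0}=(-1)^{|\mathbf a|-1}(|\mathbf a|-1)!\prod_i\Big(\frac{\mu(v_i)}{S_k}\Big)^{\mathbf a_i},$$

where $|\mathbf a|=\sum_i\mathbf a_i$. By (3.1), $\partial_0\phi$ is thus a fixed combination of $\lambda$-derivatives at 0, of orders between 1 and $Cr$, of $N_{K(\lambda)}$, where

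$$K(\lambda)=e^{\theta\cdot P}\Big(1_B+\sum_i\lambda_iv_i\Big).$$

For complex $|\lambda|\le e^{-CT}$, the weight of $N_{K(\lambda)}$ is holomorphic in $\lambda$ and bounded by $e^{CT}$. Forward differences with a small enough step therefore approximate these derivatives as closely as we wish, uniformly in $\mu$.

The differences use at most $Cr^C$ values of $\lambda$, and their coefficients sum to zero. The kernels are nonnegative by the condition on the $v_i$. Multiplying the numbers of boxes, nodes and values of $\lambda$ gives the stated sizes.

When $r=1$, $\delta=\delta_0$ and $\phi=\phi_k$, the derivatives have bounded order and a step $e^{-CT}$ suffices. The $v_i$ are then bounded and vanish outside $B$. This proves the last assertion. ∎

**(2) Proof of Lemma 3.** Let $g\in\mathcal C-f$, so that $|g|\le3f$. Then

$$\langle K_j,f+sg\rangle=\langle K_j,f\rangle(1+\lambda_js),\qquad|\lambda_j|\le3 .$$

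Put $q(s)=\prod_j(1+\lambda_js)$. The function $q(s)R(f+sg)$ is a polynomial of degree at most $H$, bounded by $e^3\sup_{\mathcal C}|R|$ on $[0,1/H]$.

Markov's inequality states that a polynomial $p$ of degree at most $H$ on an interval of length $a$ satisfies $\sup|p'|\le(2H^2/a)\sup|p|$. Hence the $i$th derivative of our polynomial at 0 is at most $(2H^3)^ie^3\sup_{\mathcal C}|R|$. The $i$th derivative of $1/q$ at 0 is at most $CH^i$ for $i\le D$. Leibniz's rule gives

$$|R^{(k)}(f)[g,\dots,g]|\le CH^{3k}\sup_{\mathcal C}|R|,\qquad g\in\mathcal C-f .$$

Finally, take the mixed $k$th difference of this homogeneous polynomial in $g$ at the centre of $\mathcal C-f$, with increments $g_i/(2k)$. It equals $k!\,(2k)^{-k}R^{(k)}(f)[g_1,\dots,g_k]$, and the lemma follows. ∎
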